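# Convexity of joint probabilistic constraints with jointly elliptical and arbitrarily correlated rows

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the constraint $\mathbb P\{Tx\le h\}\ge p$, where $T$ has $K\ge2$ rows and jointly elliptical entries. The correlations between rows are arbitrary and may be singular. For a normal matrix whose row covariances have condition number at most $\chi$, we prove that the feasible set is convex whenever $\Phi^{-1}(p)>2K\chi^{2/3}$. This holds for all means, right-hand sides and numbers of variables. For $K\ge6$ and $\chi\ge2$, the order $K\chi^{2/3}$ is optimal. We also obtain thresholds for Laplace and Student matrices. In particular, Student matrices with nonsingular row scale matrices always give convexity for $p$ close to one if and only if they have more than one degree of freedom. For centered normal matrices with no bound on $\chi$, the critical value of $\Phi^{-1}(p)$ has order $\sqrt K$.

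**Keywords** Chance constrained programming · Random technology matrix · Dependent rows · Elliptical distributions · Eventual convexity

**Mathematics Subject Classification** 90C15 · 90C25 · 60E15

## 1 Introduction

Let $X\subset\mathbb R^n$ be convex, let $c\in\mathbb R^n$ and $h\in\mathbb R^K$, and let $T$ be a random matrix with rows $t_1^T,\dots,t_K^T$. We consider the *joint chance-constrained linear program*

$$\min c^Tx\quad\text{subject to}\quad \mathbb P\{Tx\le h\}\ge p,\ x\in X, \tag{1}$$

and its feasible set

$$X(p):=\{x\in X\mid \mathbb P\{Tx\le h\}\ge p\}. \tag{2}$$

The constraint is called *eventually convex* if $X(p)$ is convex for all $p$ above some threshold $p^*<1$.

Cheng, Houda and Lisser [2] obtained such a threshold for elliptical rows, assuming that $Tx$ has an Archimedean copula that does not depend on $x$. Their threshold involves only the laws of the individual rows. They pointed out that the case of a normal matrix with dependent rows was open. In that case the correlation matrix of $Tx$ varies with $x$. It may also be singular, as happens when many constraints are driven by a few random factors.

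We show that a threshold still exists, that it requires no information about the correlations between rows, and we determine its order. Consider all normal instances with $K$ rows whose row covariance matrices have condition number at most $\chi$. Let $p^*(K,\chi)$ be the smallest level above which $X(p)$ is convex for all of them, and let $\Phi$ be the standard normal distribution function. We prove that

$$c_0K\chi^{2/3}\le\Phi^{-1}\big(p^*(K,\chi)\big)\le 2K\chi^{2/3}\qquad(K\ge6,\ \chi\ge2), \tag{3}$$

with an absolute constant $c_0>0$. The upper bound holds for all $K\ge2$ and $\chi\ge1$, and it comes from a criterion for general elliptical matrices.

These levels are extremely close to one, and the lower bound shows that this is unavoidable. Allowing the threshold to depend on the means does not remove the dependence on $K$. For centered normal matrices with $K\ge4$, convexity can fail at any level between $1/2$ and $\Phi(\sqrt{\lfloor K/2\rfloor+1})$. In the copula model of [2], the threshold for centered normal rows is $\Phi(\sqrt2)\approx0.921$ for every $K$.

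### 1.1 Survey of literature

For one normal row, convexity for $p\ge1/2$ is due to van de Panne and Popp [10] and Kataoka [5]. Prékopa [11] and Prékopa, Yoda and Subasi [12] treated several normal rows under proportionality assumptions on the covariance structure. Lubin, Bienstock and Vielma [8] treated a single two-sided constraint.

Henrion and Strugarek [4] proved eventual convexity for independent normal rows with means $\mu_k$ and covariances $\Sigma_k\succ0$. The paper [2] improved their threshold and extended it to the copula model above. Nguyen, Lisser and Liu [9] and Zhang and Lisser [13] allowed a Gumbel–Hougaard copula whose parameter depends on $x$. These models do not cover general normal matrices. Moreover, the thresholds of [2, 4] for normal rows force $\Phi^{-1}(p)>\|\Sigma_k^{-1/2}\mu_k\|$, and at such levels $X(p)$ is empty unless $h\ge0$. The bound (3) has no such restriction.

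The closest work for general covariances is that of van Ackooij and Malick [1], extended by Laguel et al. [7]. They use the spherical-radial decomposition, which we borrow, and the examples in [1] include polyhedral systems. Their method requires a generalized concavity in $x$ of the distance from the mean to the violation region along each ray. In problem (1), the reciprocal of this distance has the form
$$\max_k\frac{(v_k^Tx)^+}{h_k-\mu_k^Tx}.$$
This function is convex when the means vanish, but in general it is only quasi-convex. We therefore allow some rays to contribute curvature of the wrong sign, and we show that the other rays outweigh them. To our knowledge, neither a threshold covering all means and all correlations nor a matching lower bound was previously available.

Section 2 states the assumptions. Section 3 derives necessary conditions for a failure of convexity. The thresholds are proved in Section 4 and their tightness in Section 5.

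## 2 Preliminaries

### 2.1 Elliptically symmetric random matrices

We write $\xi\sim Ellip(\mu,\Sigma;\varphi)$ if $\mathbb Ee^{iz^T\xi}=e^{iz^T\mu}\varphi(z^T\Sigma z)$, where $\Sigma\succeq0$. Then $A\xi+b\sim Ellip(A\mu+b,A\Sigma A^T;\varphi)$; see [3].

**Assumption 1** *We have $K\ge2$, and the stacked vector $(t_1,\dots,t_K)$ has law $Ellip(\mu,\Sigma;\varphi)$. In dimension $d:=2K$ there is a vector $Z\sim Ellip(0,I_d;\varphi)$ with density $f(\|z\|)$, where $f$ is positive and continuously differentiable on $(0,\infty)$.*

Let $\Psi$ be the distribution function of $Z_1$. Let $f_1$ and $f_2$ be the radial densities of $Z_1$ and of $(Z_1,Z_2)$. For $r>0$ put

$$\eta(r):=-\frac{rf'(r)}{f(r)},\qquad \Lambda(r):=\frac{rf_2(r)}{f_1(r)}. \tag{4}$$

For three standard families, both functions are controlled by the increasing function

$$\gamma(r):=\begin{cases} r&\text{normal law},\\ r/\sqrt{1+r^2/\nu}&\text{Student law with }\nu\text{ degrees of freedom},\\ (\sqrt2\,r)^{1/2}&\text{Laplace law, }\varphi(t)=(1+t/2)^{-1}.\end{cases} \tag{5}$$

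**Lemma 1** *In all three cases $\eta\ge\gamma^2$. Moreover, $2\pi\Lambda^2\le\gamma^2$ in the normal and Laplace cases, and $2\pi\Lambda^2\le(1+1/\nu)\gamma^2$ in the Student case.*

*Proof.* For the normal law, $\eta(r)=r^2$ and $\Lambda(r)=r/\sqrt{2\pi}$.

For the Student law, $f(r)\propto(1+r^2/\nu)^{-(d+\nu)/2}$, so $\eta=(1+d/\nu)\gamma^2$. Also $\Lambda=\gamma/(2\pi c_\nu)$, where $c_\nu=\Gamma(\frac{\nu+1}2)/(\sqrt{\nu\pi}\,\Gamma(\frac\nu2))$. The log-convexity inequality $\Gamma(y+1)^2\le\Gamma(y+\frac12)\Gamma(y+\frac32)$ at $y=\nu/2$ gives $c_\nu^2\ge\nu/(2\pi(\nu+1))$.

For the Laplace law, put $u=\sqrt2\,r$ and let $\mathcal K_j$ denote the modified Bessel function of the second kind. By [6],
$$f(r)\propto u^{1-K}\mathcal K_{K-1}(u),\qquad f_2(r)=\mathcal K_0(u)/\pi,\qquad f_1(r)=e^{-u}/\sqrt2.$$
Hence $\eta=u\,\mathcal K_K(u)/\mathcal K_{K-1}(u)\ge u$. The bound $\mathcal K_0(u)\le\sqrt{\pi/(2u)}\,e^{-u}$ gives $2\pi\Lambda^2\le u$. □

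### 2.2 Dependence

Let $\mu_k$ and $\Sigma_k$ be the location vector and scale matrix of $t_k$. We assume nothing about the off-diagonal blocks of $\Sigma$. The diagonal blocks enter through a single number.

**Assumption 2** *There are $\chi\ge1$, a matrix $\Sigma_0\succeq0$ and numbers $c_k>0$ such that*
$$\Sigma_0\preceq c_k\Sigma_k\preceq\chi\Sigma_0,\qquad k=1,\dots,K. \tag{6}$$

*Remark 1* If all $\Sigma_k\succ0$, then (6) holds with $\Sigma_0=I$ and $\chi$ equal to their largest condition number. A singular $\Sigma_0$ permits deterministic columns. A random right-hand side is covered when the assumptions hold for the augmented matrix $(T,-h)$.

Some statements also use a number $\kappa\ge0$ such that

$$|\mu_k^Tu|\le\kappa\sqrt{u^T\Sigma_ku}\qquad\text{for all }u\text{ and }k. \tag{7}$$

If all $\Sigma_k\succ0$, one can take $\kappa=\max_k\|\Sigma_k^{-1/2}\mu_k\|$.

### 2.3 Spherical-radial decomposition

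The formulas of this subsection hold in any dimension $d\ge2$. Define $H(\lambda):=0$ for $\lambda\le0$, and
$$H(\lambda):=\int_{1/\lambda}^\infty r^{d-1}f(r)\,dr\qquad\text{for }\lambda>0.$$
Let $W$ be continuous and positively homogeneous of degree one. Polar coordinates give

$$\mathbb P\{W(Z)>1\}=\int_{\mathbb S^{d-1}}H(W(\omega))\,d\omega, \tag{8}$$

where $d\omega$ is surface measure. For $\lambda=1/r>0$,

$$\lambda H'(\lambda)=r^df(r),\qquad \lambda^2H''(\lambda)=\big(\eta(r)-d-1\big)\,r^df(r). \tag{9}$$

## 3 Convexity along a segment

Assumptions 1 and 2 hold throughout this section.

### 3.1 Reduction to a moving polyhedron

**Lemma 2** *Let $g_0>0$ and $p>\Psi(g_0)$, and suppose that $X(p)$ is not convex. Then there are linearly independent vectors $a_1,\dots,a_K,b_1,\dots,b_K\in\mathbb R^d$ and real numbers $m_1,\dots,m_K,\alpha_0$ with the following properties.*

1. *The function $Q(t):=\mathbb P\{(a_k+tb_k)^TZ>1-tm_k\text{ for some }k\}$ has a local maximum at $t=0$.*
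2. *We have $g:=\min_k1/\|a_k\|>g_0$.*
3. *The numbers $\alpha_k:=a_k^Tb_k/\|a_k\|^2$ and $\tau_k:=\|b_k-\alpha_ka_k\|/\|a_k\|$ satisfy*
$$\chi^{-1/2}\le\tau_k\le\chi^{1/2},\qquad(\alpha_k-\alpha_0)^2+\tau_k^2\le\tau_k\sqrt\chi. \tag{10}$$
4. *If (7) holds, then $|m_k|\le\kappa\|b_k\|$.*

*Proof.* After rescaling the inequalities we may assume $c_k=1$. Take $x^0,x^1\in X(p)$ and $\theta\in(0,1)$ with $(1-\theta)x^0+\theta x^1\notin X(p)$. The vector $(Tx^0-h,Tx^1-h)$ has the law of $\bar\xi+S^{1/2}Z$ for some $\bar\xi\in\mathbb R^d$ and $S\succeq0$. For $\delta>0$ put
$$(\xi^0,\xi^1):=\bar\xi-\sqrt\delta\,\mathbf 1+(S+\delta^2I)^{1/2}Z,\qquad P_\delta(t):=\mathbb P\{(1-t)\xi^0+t\xi^1\le0\}.$$

We have $\|(S+\delta^2I)^{1/2}-S^{1/2}\|\le\delta$. So, for fixed $Z$ and small $\delta$, each component is perturbed by an amount in $[-2\sqrt\delta,0]$. For each $t\in[0,1]$, the indicator in the definition of $P_\delta(t)$ therefore converges pointwise to the unperturbed indicator. Fix $\delta$ so small that
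$$\min\{P_\delta(0),P_\delta(1)\}>\max\{\Psi(g_0),P_\delta(\theta)\}.$$

Write $(1-t)\xi_k^0+t\xi^1_k=A_k(t)^TZ-w_k(t)$, with $A_k$ and $w_k$ affine in $t$. The $2K$ vectors $A_k(0),A_k(1)$ are linearly independent. Hence $P_\delta$ is continuous, and it attains its minimum over $[0,1]$ at an interior point $t_0$.

At both endpoints we have $\Psi(w_k/\|A_k\|)\ge P_\delta>\Psi(g_0)$. The concave function $w_k-g_0\|A_k\|$ is therefore positive on $[0,1]$. For any $\sigma>0$, properties 1 and 2 now hold with
$$a_k:=\frac{A_k(t_0)}{w_k(t_0)},\qquad b_k:=\frac{\sigma A_k'}{w_k(t_0)},\qquad m_k:=-\frac{\sigma w_k'}{w_k(t_0)}.$$
With $u=x^1-x^0$ we have $w_k'=-\mu_k^Tu$ and $\|A_k'\|^2=u^T\Sigma_ku+2\delta^2$. This gives property 4.

Let $S_0$ be the Gram matrix of $x^0,x^1$ with respect to $\Sigma_0$. By (6), the Gram matrix of $A_k(0),A_k(1)$ lies between $S_0+\delta^2I$ and $\chi(S_0+\delta^2I)$. Consequently each form
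$$\|u_1a_k+u_2b_k\|^2=\|a_k\|^2\big((u_1+\alpha_ku_2)^2+\tau_k^2u_2^2\big)$$
lies, up to a positive factor, between $q_0$ and $\chi q_0$. Here $q_0=(u_1+\alpha_0u_2)^2+\tau_0^2u_2^2$ is a positive definite form that does not depend on $k$. Choose $\sigma$ so that $\tau_0=1$. In the coordinates $(u_1+\alpha_0u_2,u_2)$, this says that the matrix
$$\begin{pmatrix}1&\alpha_k-\alpha_0\\ \alpha_k-\alpha_0&(\alpha_k-\alpha_0)^2+\tau_k^2\end{pmatrix}$$
has condition number at most $\chi$. Its determinant is $\tau_k^2$. Its eigenvalues, and hence its diagonal entries, therefore lie in $[\tau_k/\sqrt\chi,\tau_k\sqrt\chi]$. This proves (10). □

For the rest of the section we fix the data of Lemma 2. We also suppose that, for some $\beta>1$,

$$\eta(r)\ge d+\beta\qquad\text{for all }r\ge g. \tag{11}$$

Equivalently, $r^{d+\beta}f(r)$ is nonincreasing on $[g,\infty)$.

### 3.2 Measures carried by the facets

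The directions in which row $k$ is the first to be violated form the set
$$C_k:=\{\omega\in\mathbb S^{d-1}\mid a_k^T\omega>0,\ a_k^T\omega>a_l^T\omega\text{ for all }l\ne k\}.$$
These sets are disjoint, and they cover $\{\max_ka_k^T\omega>0\}$ up to a null set. For $a_k^T\omega>0$, define $s_k(\omega)$ by
$$\frac{b_k^T\omega}{a_k^T\omega}=\alpha_k+\tau_ks_k(\omega).$$
Let $\rho_k$ be the image under $s_k$ of the measure $(a_k^T\omega)H'(a_k^T\omega)\,d\omega$ on $C_k$. Thus $\rho_k$ is a measure on $\mathbb R$. The dependence between rows will enter only through these measures, and the next lemma contains all that we need about them.

**Lemma 3** *Put $M:=g^2f_2(g)$. Each $\rho_k$ has a density bounded by $M(1+s^2)^{-1-\beta/2}$, and*
$$\sum_k\rho_k(\mathbb R)\ge M/\Lambda(g).$$

*Proof.* Put $g_k=1/\|a_k\|\ge g$. The map $\omega\mapsto v=\omega/(a_k^T\omega)$ sends the hemisphere $\{a_k^T\omega>0\}$ onto a hyperplane at distance $g_k$ from the origin, and $\|v\|^d\,d\omega=g_k\,dv$. By (9), it carries $(a_k^T\omega)H'(a_k^T\omega)\,d\omega$ to $g_kf(\|v\|)\,dv$. This measure has total mass $g_kf_1(g_k)$.

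The quantity $g_ks_k$ is the coordinate of $v$ in the direction $b_k-\alpha_ka_k$, which is orthogonal to $a_k$. We integrate out the other $d-2$ coordinates. Since $C_k$ is contained in the hemisphere, $\rho_k$ has density at most $g_k^2f_2(g_k\sqrt{1+s^2})$. By (11), the function
$$r^{2+\beta}f_2(r)=\int_{\mathbb R^{d-2}}r^{d+\beta}f\big(r\sqrt{1+\|y\|^2}\big)\,dy$$
is nonincreasing on $[g,\infty)$. The density bound follows.

Finally, $G(\lambda):=\lambda H'(\lambda)$ is nondecreasing on $(-\infty,1/g]$. Choosing $j$ with $g_j=g$, we get
$$\sum_k\rho_k(\mathbb R)=\int G\big(\max_ka_k^T\omega\big)\,d\omega\ge\int G(a_j^T\omega)\,d\omega=gf_1(g)=\frac M{\Lambda(g)}.\qquad\square$$

### 3.3 A second-order necessary condition

Put $Y_k(s):=m_k+\alpha_k+\tau_ks$. By Lemma 3, $Y_k$ is square integrable with respect to $\rho_k$.

**Lemma 4** *We have*
$$\sum_k\int Y_k\,d\rho_k=0,\qquad\sum_k\int\big[(\beta-1)Y_k^2+2m_kY_k\big]\,d\rho_k\le0. \tag{12}$$

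*Proof.* For small $|t|$ put $\lambda_k(t,\omega):=(a_k+tb_k)^T\omega/(1-tm_k)$. By (8),
$$Q(t)=\int H\big(\max_k\lambda_k(t,\omega)\big)\,d\omega\ge\sum_k\int_{C_k}H(\lambda_k(t,\omega))\,d\omega,$$
with equality at $t=0$. On $C_k$ we have
$$\lambda_k(t,\omega)-\lambda_k(0,\omega)=\frac{t}{1-tm_k}\,\lambda_k(0,\omega)\,Y_k(s_k(\omega)).$$

By (9), (11) and the continuity of $\eta$, the function $H$ is continuously differentiable and convex on $(-\infty,1/g+\varepsilon)$ for some $\varepsilon>0$. Hence the remainder
$$R_k(t,\omega):=H(\lambda_k(t,\omega))-H(\lambda_k(0,\omega))-H'(\lambda_k(0,\omega))\big(\lambda_k(t,\omega)-\lambda_k(0,\omega)\big)$$
is nonnegative for all $\omega$ once $|t|$ is small. Since $Q$ has a local maximum at $0$,

$$0\ge\sum_k\frac t{1-tm_k}\int Y_k\,d\rho_k+\sum_k\int_{C_k}R_k(t,\omega)\,d\omega. \tag{13}$$

Drop the last sum, divide by $|t|$, and let $t\to0$ from each side. This gives the equality in (12). The first sum in (13), divided by $t^2$, then tends to $\sum_km_k\int Y_k\,d\rho_k$.

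For $\omega\in C_k$ and $\lambda=a_k^T\omega$, relations (9) and (11) give
$$\lim_{t\to0}\frac{R_k(t,\omega)}{t^2}=\frac12\lambda^2H''(\lambda)Y_k^2\ge\frac{\beta-1}2\,\lambda H'(\lambda)Y_k^2.$$
Dividing (13) by $t^2$ and applying Fatou's lemma proves the inequality in (12). □

The integrand in (12) is negative only where $Y_k$ is close to zero. We use the following estimate to bound that contribution.

**Lemma 5** *Let $D,E>0$. Let $q$ be a quadratic polynomial with leading coefficient $-D$ such that $q(s)\le E(1+s^2)$ for all $s$. Then*
$$\int_{\mathbb R}\frac{q(s)^+}{(1+s^2)^2}\,ds\le\frac{4E^{3/2}}{3\sqrt D}.$$

*Proof.* The substitution $s=\tan\vartheta$ turns the integral into the integral of $(\cos^2\vartheta\,q(\tan\vartheta))^+$ over one period. The function $\cos^2\vartheta\,q(\tan\vartheta)$ is a quadratic form in $(\cos\vartheta,\sin\vartheta)$. Its larger eigenvalue is at most $E$, and its smaller eigenvalue is at most $-D$. After a shift of $\vartheta$, it is therefore at most $E\cos^2\vartheta-D\sin^2\vartheta$. Substituting back bounds the integral by $\int(E-Ds^2)^+ds=\frac43E^{3/2}D^{-1/2}$. □

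## 4 Problems with correlated rows – main results

### 4.1 A threshold independent of the means

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $g_0>0$. Suppose that for every $g>g_0$ the number $\beta(g):=\inf_{r\ge g}\eta(r)-2K$ satisfies*
$$\beta(g)\ge2\qquad\text{and}\qquad\beta(g)^2-1>12K^2\chi^{4/3}\Lambda(g)^2. \tag{14}$$
*Then $X(p)$ is convex for all $p>\Psi(g_0)$.*

*Proof.* Suppose not. Take the data of Lemma 2 and put $\beta=\beta(g)$, so that (11) holds. Adding $2\alpha_0$ times the equality in (12) to the inequality gives $\sum_k\int I_k\,d\rho_k\le0$, where
$$I_k(s):=(\beta-1)Y_k^2+2(m_k+\alpha_0)Y_k=(\beta+1)Y_k^2-2(\alpha_k-\alpha_0+\tau_ks)Y_k.$$
The polynomial $I_k$ has leading coefficient $(\beta-1)\tau_k^2$. Completing the square, and then using the Cauchy–Schwarz inequality and (10), we obtain
$$I_k(s)\ge-\frac{(\alpha_k-\alpha_0+\tau_ks)^2}{\beta+1}\ge-\frac{\tau_k\sqrt\chi}{\beta+1}\,(1+s^2).$$

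Put $L:=2\chi^{1/3}/(\beta+1)$. Lemma 5 applies to $q=L-I_k$, with $D=(\beta-1)\tau_k^2$ and $E=L+\tau_k\sqrt\chi/(\beta+1)$. By (10),
$$E\tau_k^{-2/3}=\frac{2\chi^{1/3}\tau_k^{-2/3}+\tau_k^{1/3}\chi^{1/2}}{\beta+1}\le\frac{3\chi^{2/3}}{\beta+1}.$$
Since $\beta\ge2$, Lemma 3 bounds the density of $\rho_k$ by $M(1+s^2)^{-2}$. Hence
$$\int(L-I_k)^+d\rho_k\le\frac{4\sqrt3\,M\chi}{(\beta+1)^{3/2}(\beta-1)^{1/2}}.$$

We sum over $k$ and use the mass bound of Lemma 3:
$$\frac{2\chi^{1/3}M}{(\beta+1)\Lambda(g)}\le L\sum_k\rho_k(\mathbb R)\le\sum_k\int(L-I_k)\,d\rho_k\le\frac{4\sqrt3\,KM\chi}{(\beta+1)^{3/2}(\beta-1)^{1/2}}.$$
Thus $\sqrt{\beta^2-1}\le2\sqrt3\,K\chi^{2/3}\Lambda(g)$, which contradicts (14). □

**Corollary 1** *Let $T$ be jointly normal, Student or Laplace with $K\ge2$ rows, and let Assumption 2 hold. If $p\in(1/2,1)$ and*
$$\gamma\big(\Psi^{-1}(p)\big)>2K\chi^{2/3}, \tag{15}$$
*then $X(p)$ is convex. For a normal matrix, the condition is $p>\Phi(2K\chi^{2/3})$.*

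*Proof.* Define $g_0<\Psi^{-1}(p)$ by $\gamma(g_0)=2K\chi^{2/3}$. Let $g>g_0$ and write $\gamma=\gamma(g)>2K\ge4$. In the Student case, $\nu>\gamma^2>16$. In all three cases, Lemma 1 gives $\beta(g)\ge\gamma^2-2K\ge12$ and
$$B:=\sqrt{12}\,K\chi^{2/3}\Lambda(g)\le1.43\,K\chi^{2/3}\gamma\le0.715\,\gamma^2.$$
Therefore $\beta(g)-B\ge0.285\gamma^2-2K\ge1.14K^2-2K\ge0.56$. It follows that $\beta(g)^2-B^2\ge0.56\cdot12>1$, and Theorem 1 applies. □

### 4.2 Heavy tails

For a Student law we have $\gamma<\sqrt\nu$, so (15) requires $\nu>4K^2\chi^{4/3}$. For heavier tails we let the threshold depend on the means.

**Theorem 2** *Let Assumptions 1 and 2 and condition (7) hold. Suppose that, for some $\beta>1$ and $r_0,\Lambda_0>0$, we have $\eta(r)\ge2K+\beta$ and $\Lambda(r)\le\Lambda_0$ for all $r\ge r_0$. Then $X(p)$ is convex for*
$$p>\Psi\big(\max\{r_0,\ C\kappa K^{3/2}\chi\}\big),$$
*where $C$ depends only on $\beta$ and $\Lambda_0$.*

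*Proof.* Let $C\ge2$, and suppose that $X(p)$ is not convex. Lemma 2 provides data with $g>\max\{r_0,C\kappa K^{3/2}\chi\}$. For every $s$,
$$|m_k|\le\frac\kappa g(|\alpha_k|+\tau_k)\le\frac\kappa g\big(|Y_k(s)|+|m_k|+\tau_k|s|+\tau_k\big).$$
Since $\kappa/g\le1/2$, this gives $m_k^2\le12(\kappa/g)^2\big(Y_k(s)^2+\chi(1+s^2)\big)$.

Put $A:=\sum_k\int Y_k^2\,d\rho_k$. By (12) and the Cauchy–Schwarz inequality, $A\le4(\beta-1)^{-2}\sum_k\int m_k^2\,d\rho_k$. By Lemma 3, $\int(1+s^2)\,d\rho_k\le2M\beta/(\beta-1)$. Hence

$$A\le\varepsilon\Big(A+\frac{2\beta}{\beta-1}KM\chi\Big),\qquad\varepsilon:=\frac{48}{(\beta-1)^2C^2K^3\chi^2}. \tag{16}$$

On the other hand, a measure on $\mathbb R$ with mass $N$ and density at most $M$ has second moment at least $N^3/(12M^2)$ about any point. Using (10), Jensen's inequality and Lemma 3, we get
$$A\ge\frac{\sum_k\rho_k(\mathbb R)^3}{12M^2\chi}\ge\frac M{12K^2\chi\Lambda_0^3}.$$
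This contradicts (16) when $C$ is large enough in terms of $\beta$ and $\Lambda_0$. □

**Corollary 2** *Let $T$ be jointly normal, Laplace, or Student with $\nu>1$. Let $K\ge2$ and $\Sigma_k\succ0$ for all $k$. Then the constraint in (1) is eventually convex, with a threshold that depends neither on $h$ nor on the off-diagonal blocks of $\Sigma$.*

*Proof.* The normal and Laplace cases follow from Corollary 1. In the Student case, $\eta(r)-d=\nu(r^2-d)/(\nu+r^2)$, and Lemma 1 gives $\Lambda^2\le(\nu+1)/(2\pi)$. Theorem 2 therefore applies with $\beta=(\nu+1)/2$ and $r_0^2=\nu(4K+\nu+1)/(\nu-1)$. □

*Example 1* The condition $\nu>1$ cannot be relaxed. Let $(Z_1,Z_2)$ be spherical Student with $\nu\le1$. Take the four rows $(\pm Z_1,\pm Z_2)$, with $h=\mathbf 1$ and $X=\mathbb R^2$. Then $\Sigma_k=I$ for all $k$. By (8) in dimension two, the violation probability is $\int H(|x_1\omega_1|+|x_2\omega_2|)\,d\omega$. Here $\eta<2+\nu\le3$, so $H$ is strictly concave on $(0,\infty)$ by (9). Given any $p\in(0,1)$, choose $r>0$ so that $(r,0)$ and $(0,r)$ satisfy the constraint with equality. Their midpoint is infeasible.

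## 5 Tightness of the thresholds

### 5.1 General means

We now show that (15) is optimal up to a constant factor for normal matrices, and for Student matrices with $\nu\ge2$, when $K\ge6$ and $\chi\ge2$.

**Theorem 3** *There is an absolute constant $c_*>0$ with the following property. Fix the normal family, or the Student family with $\nu\ge2$. Let $K\ge6$, $\chi>1$ and $p\in(1/2,1)$ satisfy*
$$\gamma\big(\Psi^{-1}(p)\big)<c_*K\chi^{2/3}(1-\chi^{-2}). \tag{17}$$
*Then the family contains a $K\times2$ matrix $T$, with $\Sigma\succ0$ and all $\Sigma_k$ of condition number at most $\chi$, such that $\{x\in\mathbb R^2\mid\mathbb P\{Tx\le0\}\ge p\}$ is not convex.*

Together with Corollary 1, this proves (3).

*Proof.* Inequality (17) remains true if $\chi$ is decreased slightly. It therefore suffices to obtain condition numbers at most $\chi+\varepsilon$ for arbitrarily small $\varepsilon>0$. Put $J:=\lfloor(K+2)/8\rfloor\ge K/13$. We construct $8J-2$ rows and repeat one of them to reach $K$.

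*Step 1: a zigzag function.* A *tent of slope $\tau$* on an interval is $\tau$ times the distance to the nearer endpoint. Put
$$\bar\tau:=\frac{\chi^{1/2}+\chi^{-1/2}}2,\qquad\bar\alpha:=\frac{\chi^{1/2}-\chi^{-1/2}}2,\qquad\sigma:=\chi^{-2/3}.$$
For $0\le j\le J-1$, put $u_j:=(J/(J-j))^3$ and $s_j:=\sigma-1+u_j$. Define $V$ and $\alpha$ on $[0,\infty)$ as follows.

- On $[0,\sigma]$, the function $V$ consists of $J$ equal tents of slope $\bar\tau$, and $\alpha=\bar\alpha$.
- On each $[s_j,s_{j+1}]$, it is a tent of slope $\chi^{-1/2}$, and $\alpha=0$.
- On $[s_{J-1},\infty)$, we set $V(s)=\chi^{-1/2}(s-s_{J-1})$ and $\alpha=0$.

Extend both as odd functions. The endpoints and peaks of the tents, which we call knots, divide $\mathbb R$ into $8J-2$ intervals. On the $k$-th interval, $V$ equals an affine function $V_k$ and $\alpha$ equals a constant $\alpha_k$. The function $V$ is continuous, $\alpha V\ge0$, and

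$$\int_0^\sigma\alpha V\,ds=\frac{\bar\alpha\bar\tau\sigma^2}{4J}=\frac{1-\chi^{-2}}{16J\chi^{1/3}},\qquad\int_0^\infty\frac{V^2}{(1+s)^4}\,ds\le\frac{C_1}{\chi J^2}, \tag{18}$$

where $C_1$ is an absolute constant.

To check the inequality, note that $[0,\sigma]$ contributes at most $\chi\sigma^3/J^2=1/(\chi J^2)$. Next, $s_{j+1}-s_j\le7u_j/(J-j-1)\le14u_j^{4/3}/J$ and $1+s_j\ge u_j$. So each of the $J-1$ remaining tents contributes at most $14^3/(\chi J^3)$. The unbounded interval contributes at most $1/(\chi J^3)$.

*Step 2: the matrix.* Let $\psi(s)$ be the sum of the distances from $s$ to all the knots. This function is even and convex. Denote its affine pieces by $\psi_k$.

Let $g:=\Psi^{-1}(p)$. Put $\zeta:=1$ in the normal case and $\zeta:=\sqrt{(\nu+g^2)/(\nu+1)}$ in the Student case, and let $S:=Z_2/\zeta$. For $\delta>0$, let $g_\delta$ be the $p$-quantile of $Z_1+\delta\psi(S)$. Then $g_\delta\to g$ as $\delta\to0$. Define
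$$U_k:=Z_1-g_\delta+\delta\psi_k(S),\qquad t_k^T:=\big(U_k,\ \alpha_kU_k+\zeta V_k(S)\big).$$
This matrix is an affine image of $(Z_1,Z_2)$. As $\delta\to0$,
$$\Sigma_k\to\begin{pmatrix}1&\alpha_k\\ \alpha_k&\alpha_k^2+(V_k')^2\end{pmatrix}.$$
Since $1+\bar\alpha^2=\bar\tau^2$, the trace of each limit divided by the square root of its determinant is $\chi^{1/2}+\chi^{-1/2}$. Each limit therefore has condition number $\chi$.

*Step 3: expansion of the probability.* Let $P(t)$ be the probability that $Tx\le0$ at $x=(1,t)$. For small $|t|$,
$$P(t)=\mathbb P\{Z_1\le g_\delta-W_t(S)\},\qquad W_t:=\max_k\Big(\delta\psi_k+\frac{\zeta tV_k}{1+t\alpha_k}\Big).$$
In particular, $W_0=\delta\psi$ and $P(0)=p$.

Fix $\delta$. For small $|t|$ the function $\delta\psi+\zeta tV$ is convex, so it equals $\max_k(\delta\psi_k+\zeta tV_k)$. Hence $|W_t-\delta\psi-\zeta tV|/t^2$ is bounded by a constant times $1+|s|$. Away from the knots the maximizing index at $t=0$ is unique, and so
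$$(W_t-\delta\psi-\zeta tV)/t^2\to-\zeta\alpha V.$$

Let $F(z,s)$ be the density of $(Z_1,S)$. Both $F$ and $\partial_zF$ are $O((1+|s|)^{-4})$, uniformly in $z$. We expand $P(t)$ by Taylor's formula. The linear term vanishes, because $V$ is odd while $\psi$ and $F(z,\cdot)$ are even. Dominated convergence gives
$$\lim_{t\to0}\frac{P(t)-p}{t^2}=\Delta_\delta:=\int\Big(\zeta\alpha VF+\frac{\zeta^2}2V^2\,\partial_zF\Big)\,ds,$$
where $F$ and $\partial_zF$ are evaluated at $(g_\delta-\delta\psi(s),s)$. As $\delta\to0$, $\Delta_\delta$ tends to the same integral evaluated at $(g,s)$, which we call $\Delta_0$.

*Step 4: the sign.* We have $F(g,s)=\zeta f_2(g)w(s)$. Here $w(s)=e^{-s^2/2}$ in the normal case, and $w(s)=(1+s^2/(\nu+1))^{-(\nu+2)/2}$ in the Student case. In both cases $w\ge1/2$ on $[-1,1]$, and
$$w(s)\le(1+s^2/4)^{-2}\le25(1+|s|)^{-4}.$$
At $(g,s)$, the ratio $-\zeta\,\partial_zF/F$ equals $g$ in the normal case. In the Student case it is at most $(\nu+2)\gamma(g)/\sqrt{\nu(\nu+1)}$. In both cases it is at most $2\gamma(g)$. By (18),
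$$\frac{\Delta_0}{\zeta^2f_2(g)}\ge\int\big(\alpha V-\gamma(g)V^2\big)w\,ds\ge\frac{1-\chi^{-2}}{16J\chi^{1/3}}-\frac{50C_1\gamma(g)}{\chi J^2}.$$
Under (17) this is positive, provided that $c_*$ is a sufficiently small absolute constant.

Thus, for small $\delta$ and then small $t>0$, we have $P(\pm t)>p=P(0)$. Decreasing $g_\delta$ slightly gives $P(0)<p<P(\pm t)$, so the feasible set is not convex. Finally, replace $\Sigma$ by $\Sigma+\varepsilon'I$. For small $\varepsilon'>0$ the strict inequalities persist, and the condition numbers of the $\Sigma_k$ do not increase. □

*Remark 2* Let $K\ge6$ and $\chi\ge2$. If $2\le\nu\le(3c_*/4)^2K^2\chi^{4/3}$, then (17) holds at every level. So the dependence on the means in Theorem 2 cannot be removed. For $\nu>4K^2\chi^{4/3}$, Corollary 1 does remove it.

### 5.2 Centered normal matrices

For centered matrices the threshold is lower, but it still approaches one exponentially fast in $K$. The first part of the next theorem is essentially the argument of [1], applied on a segment. The second part shows that its order is right.

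**Theorem 4**

1. *Let $T$ be centered normal with $K\ge2$ rows, satisfying Assumption 2 for some $\chi$. Then $X(p)$ is convex for $p>\Phi(\sqrt{2K+1})$.*
2. *Let $K\ge4$ and $1/2<p<\Phi(\sqrt{\lfloor K/2\rfloor+1})$. Then there is a centered normal $K\times2$ matrix with $\Sigma\succ0$ such that $\{x\in\mathbb R^2\mid\mathbb P\{Tx\le\mathbf 1\}\ge p\}$ is not convex.*

*Proof.* 1. Otherwise Lemma 2 provides data with $m_k=0$, and (11) holds with $\beta=g^2-2K>1$. Lemma 4 gives $\sum_k\int Y_k^2\,d\rho_k\le0$. This is impossible by Lemma 3, since $\tau_k>0$.

2. Put $J:=\lfloor K/2\rfloor$ and $g:=\Phi^{-1}(p)$. Let $Z$ be standard normal in $\mathbb R^J$, and use (8) and (9) in that dimension. Then $H$ is smooth on $\mathbb R$, and $H''(1/g)<0$ because $g^2<J+1$.

Let $v_1,\dots,v_J\in\mathbb R^{J-1}$ be the vertices of a simplex with the origin in its interior. For a large number $N$ and $z=(z_1,z')$, put $\ell_j(z):=Nv_j^Tz'-z_1$ and $\ell:=\max_j\ell_j$. Take the $2J$ rows
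$$\big(Z_1+2N^{-2}\ell_j(Z),\ 0\big),\qquad\big(Z_1,\ N^{-2}\ell_j(Z)\big),\qquad j=1,\dots,J,$$
and repeat one of them if $K$ is odd. For $0<x_2<2x_1$, the violation probability is
$$Q(x)=\int H\big(x_1U-x_2N^{-2}V\big)\,d\omega,\qquad U:=\omega_1+2N^{-2}\ell(\omega)^+,\quad V:=(-\ell(\omega))^+.$$

As $N\to\infty$, we have $U\to\omega_1$ uniformly on the sphere. Also $0\le V\le1$ and $V(e_1)=1$, and the support of $V$ shrinks to $e_1$. The Cauchy–Schwarz inequality therefore gives $(\int V)^2=o(\int V^2)$.

Choose $\bar x=(r,r)$ with $Q(\bar x)=1-p$. Then $r\to1/g$, so $\lambda:=r(U-N^{-2}V)$ tends to $\omega_1/g$ uniformly. Put
$$\theta:=\frac{\int H'(\lambda)V\,d\omega}{\int H'(\lambda)U\,d\omega},\qquad u:=(\theta,N^2).$$
The denominator has a positive limit, so $\theta=O(\int V)$. The first derivative of $Q$ at $\bar x$ in the direction $u$ vanishes. The second derivative is
$$\int H''(\lambda)(\theta U-V)^2\,d\omega=\big(H''(1/g)+o(1)\big)\int V^2\,d\omega,$$
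which is negative for large $N$.

Hence $Q(\bar x\pm\varepsilon u)<1-p$ for small $\varepsilon>0$. Multiply all three points by a factor slightly greater than one. The endpoints remain strictly feasible, and the midpoint becomes infeasible. These strict inequalities survive the addition of a small multiple of $I$ to $\Sigma$. □

In particular, four centered normal rows can give a nonconvex feasible set at $p=0.95$, since $\Phi(\sqrt3)\approx0.958$.

## 6 Conclusion

Joint linear chance constraints with nonsingular row scale matrices are eventually convex under every correlation structure, provided that the matrix is jointly normal, Laplace, or Student with $\nu>1$. For normal matrices with $K\ge6$ and $\chi\ge2$, the largest risk $1-p$ below which convexity is guaranteed for all means and correlations is $\exp(-\Theta(K^2\chi^{4/3}))$. For centered normal matrices with no bound on $\chi$, it is $\exp(-\Theta(K))$. A guarantee at a conventional level such as $0.95$ must therefore use more information than $K$ and $\chi$. We have not determined the best constants in (3), nor the optimal order when $\chi=1$.
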